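\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EX}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Convergence Rates of Mirror Descent\\
for Multi-agent Systems on Semidefinite Matrix Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aim of this paper is a short, self-contained proof of the convergence
theorems of Majlesinasab, Yousefian and Feizollahi for mirror descent on
semidefinite matrix spaces. Their main theorem bounds the expected gap in a
monotone Cartesian stochastic variational inequality by
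$3\sum_i C_i\sqrt{\sum_i\log(n_i+1)/T}$. The existing argument uses the strong
convexity of the quantum entropy, conjugate duality, and an auxiliary sequence
of iterates. We use one Taylor inequality for $\log\tr\exp$, proved in a few
lines, and apply it once to the dual iterate and once to the accumulated noise.
A suitable base point in the second application removes the need to estimate
the variance of the noise. This gives the theorem as stated, with the constant
$3$ and an arbitrary initial point. The same inequality proves their theorem on
finite-sum minimization and removes a factor of order $\sqrt n$ from its rate.
\end{abstract}

\section{Introduction}
This paper concerns two multi-agent problems, one cooperative and one
non-cooperative, whose variables are positive semidefinite matrices. In the
first, $m$ agents with convex objectives $f_i$ solve
\begin{equation}\label{eq:sum}
\underset{X\in\mathcal B}{\text{minimize}}\quad f(X)\triangleq\sum_{i=1}^m f_i(X),
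\qquad \mathcal B\triangleq\{X\in\mathbb S_n: X\succeq0,\ \tr X=1\}.
\end{equation}
In the second, each of $N$ players controls one block of a matrix in
\[
\mathcal X\triangleq\{\diag(X_1,\dots,X_N):
X_i\in\mathbb S_{n_i},\ X_i\succeq0,\ \tr X_i=1\}.
\]
A monotone mapping $F=\diag(F_1,\dots,F_N)$, with
$F_i:\mathcal X\to\mathbb S_{n_i}$, is observed through unbiased samples. The
Cartesian stochastic variational inequality (CSVI) asks for $X^*\in\mathcal X$
such that
\begin{equation}\label{eq:vi}
\tr\big(F(X^*)(X-X^*)\big)\ge0\qquad\text{for all }X\in\mathcal X.
\end{equation}
Majlesinasab et al.\ (2019), abbreviated MYF below, gave a mirror descent method
with an $\mathcal O(1/\sqrt T)$ rate for each problem. Their main result is the
rate for \eqref{eq:vi}. It is Theorem~2 both there and here.

The standard analysis of stochastic saddle point problems and monotone
variational inequalities comes from Nemirovski et al.\ (2009) and Juditsky et
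al.\ (2011). It telescopes a Bregman divergence along the iterates, and controls
the noise by running a second mirror descent sequence on the sampling errors.
Such auxiliary sequences remain in use (Xiao et al.\ (2026)). MYF follow this
plan using the Fenchel coupling. They import three results: the strong convexity
of the quantum entropy in the trace norm, the Gibbs variational principle, and
the duality between strong convexity and smoothness.

A second line of work argues with the dual potential, which here is
$\log\tr\exp$. Tsuda et al.\ (2005) bound its increments, for bounded losses,
by the Golden--Thompson inequality. Nesterov (2007) bounded its Hessian.
Telescoping a smooth dual potential is the dual averaging argument of Nesterov
(2009), and Carmon et al.\ (2019) carry it out for matrices without going
through the regularizer. In probability, expanding a smooth convex function
along a sum of centered terms is Nemirovski's method for moment inequalities
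(D\"umbgen et al.\ (2010)).

Both the auxiliary sequence and Nemirovski's method need the second moment of
the \emph{centered} noise, whereas MYF assume a bound on the second moment of
the \emph{sample}. In the maximum norm, and hence in the spectral norm,
centering can cost a factor arbitrarily close to $4$ (D\"umbgen et al.\ (2010),
Section~5). Paying this factor in the proof below would give a constant larger
than $4$.

We keep the splitting of Nemirovski et al.\ (2009) into an algorithm term and a
noise term, and bound both with the dual potential. The step that we have not
seen in these works is to subtract the conditional mean from the accumulated
noise \emph{first}, and then expand in the direction of the raw sample.
Convexity absorbs the linear term (Lemma~\ref{lem:step}). The proof of
Theorem~\ref{thm:main} then needs no entropy, divergence, conjugate function,
auxiliary primal iterates or variance estimate, and it cites no trace
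inequality. Table~\ref{tbl} compares the ingredients.

\begin{table}[ht]
\centering\small
\caption{Comparison of proofs for monotone stochastic problems on matrix spaces}
\label{tbl}
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Imported results & Noise handled by & Moment used\\ \hline
Juditsky et al.\ (2011), mirror-prox & SC & auxiliary iterates & centered\\ \hline
MYF & SC, GV, DU & auxiliary iterates & centered\\ \hline
This paper & none & Taylor inequality & uncentered\\ \hline
\end{tabular}

\smallskip
SC: \emph{strong convexity of the entropy},\quad
GV: \emph{Gibbs variational principle},\\
DU: \emph{duality of strong convexity and smoothness}
\end{table}

\begin{rem}
The argument in MYF does not reach the constant it announces. For $N=1$,
substituting the stepsize into their Lemma~9 gives $4$ in place of $3$. That
lemma also applies the moment bound for the samples to the centered noise, and
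takes the initial point to be the center of $\mathcal X$. We prove the
announced statement.
\end{rem}

Section~\ref{sec:mot} gives an instance of each problem, and
Section~\ref{sec:pre} proves the Taylor inequality. Sections~\ref{sec:coop}
and~\ref{sec:nash} treat \eqref{eq:sum} and \eqref{eq:vi}, and
Section~\ref{sec:end} concludes. The proof of the main theorem consists of
Sections~\ref{sec:pre} and~\ref{sec:nash} alone.

\textbf{Notation}: We write $\mathbb S_n$ for the real symmetric matrices of
order $n$, and $\mathbb S$ for the space of matrices $A=\diag(A_1,\dots,A_N)$
with $A_i\in\mathbb S_{n_i}$. On $\mathbb S$ we use $\ip AB\triangleq\tr(AB)$
and $\|A\|^2\triangleq\sum_i\|A_i\|_2^2$, where $\|\cdot\|_2$ is the spectral
norm. The entries of $A$ are $[A]_{uv}$. Monotonicity of $F$ means
$\ip{F(X)-F(Z)}{X-Z}\ge0$ on $\mathcal X$. Logarithms are natural.

\section{Motivation and Source Problems}\label{sec:mot}
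\begin{itemize}
\item[(a)] \emph{Cooperative estimation.} Agent $i$ holds a measurement $b_i$ of
$\ip{A_i}{X}$ for an unknown $X\in\mathcal B$. Fitting by least absolute
deviations is \eqref{eq:sum} with $f_i(X)=|\ip{A_i}X-b_i|$.
\item[(b)] \emph{Stochastic Nash games.} Player $i$ minimizes an expected cost
$c_i(X)$ that is convex and differentiable in $X_i$. The players' first-order
conditions add up to \eqref{eq:vi} with $F_i=\nabla_{X_i}c_i$. This mapping is
monotone, for example, in two-player zero-sum games.
\end{itemize}

\section{Preliminaries}\label{sec:pre}
For $Y\in\mathbb S$, define
\[
\Lambda(Y)\triangleq\sum_{i=1}^N\log\tr e^{Y_i},\qquad
P(Y)\triangleq\diag\left(\frac{e^{Y_1}}{\tr e^{Y_1}},\dots,
\frac{e^{Y_N}}{\tr e^{Y_N}}\right)\in\mathcal X,
\]
and let $\ell\triangleq\Lambda(0)=\sum_i\log n_i$. Since
$e^{\lambda_{\max}(Y_i)}\le\tr e^{Y_i}\le n_ie^{\|Y_i\|_2}$, every
$X\in\mathcal X$ satisfies
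\begin{equation}\label{eq:max}
\ip YX\le\sum_i\lambda_{\max}(Y_i)\le\Lambda(Y)\le\ell+\sum_i\|Y_i\|_2.
\end{equation}
The next lemma is known (Nesterov (2007)). We prove it by the classical
computation with Duhamel's formula.

\begin{lemma}[Taylor inequality]\label{lem:taylor}
For all $Y,H\in\mathbb S$, we have $\nabla\Lambda(Y)=P(Y)$ and
$0\le\nabla^2\Lambda(Y)[H,H]\le\|H\|^2$. Consequently,
\begin{equation}\label{eq:taylor}
0\le\Lambda(Y+H)-\Lambda(Y)-\ip{P(Y)}H\le\tfrac12\|H\|^2.
\end{equation}
\end{lemma}
\begin{proof}
All terms are sums over blocks, so let $N=1$. Integrating the $r$-derivative of
$e^{r(Y+sH)}e^{(1-r)Y}$ gives
$e^{Y+sH}-e^Y=s\int_0^1e^{r(Y+sH)}He^{(1-r)Y}dr$. Thus the derivative of $e^Y$
in the direction $H$ is $\int_0^1e^{rY}He^{(1-r)Y}dr$. Its trace is
$\ip{e^Y}H$, so $\nabla\Lambda=P$. Now differentiate $\ip{P(Y)}H$ in the
direction $H$. In an orthonormal eigenbasis of $Y$, where
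$P(Y)=\diag(p_1,\dots,p_{n_1})$, the result is
\[
\nabla^2\Lambda(Y)[H,H]=\sum_{u,v}[H]_{uv}^2\int_0^1p_u^rp_v^{1-r}\,dr
-\Big(\sum_up_u[H]_{uu}\Big)^2.
\]
Dropping the terms with $u\ne v$ leaves a variance, so the expression is
nonnegative. Dropping the last square and using
$p_u^rp_v^{1-r}\le rp_u+(1-r)p_v$ bounds it above by
$\sum_{u,v}p_u[H]_{uv}^2=\ip{P(Y)}{H^2}\le\|H\|_2^2$. Taylor's theorem gives
\eqref{eq:taylor}.
\end{proof}

\begin{lemma}[One random step]\label{lem:step}
If $Y\in\mathbb S$ is fixed and $H\in\mathbb S$ is random with
$\EX\|H\|^2<\infty$, then
\begin{equation}\label{eq:step}
\EX\Lambda(Y+H)-\tfrac12\EX\|H\|^2\ \le\ \Lambda(Y)+\ip{P(Y)}{\EX H}\ \le\
\Lambda(Y+\EX H).
\end{equation}
\end{lemma}
\begin{proof}
Take expectations in the upper bound of \eqref{eq:taylor}, and apply its lower
bound to $\EX H$.
\end{proof}

\section{Cooperative multi-agent problems}\label{sec:coop}
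In this section $N=1$, $n_1=n$ and $\mathcal X=\mathcal B$. We recall the matrix
mirror descent incremental subgradient method of MYF. Here and in
Section~\ref{sec:nash}, we omit the multiples of the identity that MYF add to
the blocks of $Y$, since they do not change $P(Y)$.

\begin{alg}[M-MDIS]\label{alg:sum}
Take any $X_0\in\mathcal B$ and $Y_0\in\mathbb S_n$. For $t\ge0$, set
$U_{0,t}=X_t$ and $Y_{0,t}=Y_t$, compute
\[
Y_{i,t}=Y_{i-1,t}-\eta_t\tilde\nabla f_i(U_{i-1,t}),\qquad
U_{i,t}=P(Y_{i,t})\qquad(i=1,\dots,m),
\]
and set $X_{t+1}=U_{m,t}$ and $Y_{t+1}=Y_{m,t}$.
\end{alg}

\begin{assumption}\label{ass:sum}
Each $f_i$ is convex and has, at every $X\in\mathcal B$, a subgradient
$\tilde\nabla f_i(X)\in\mathbb S_n$ with $\|\tilde\nabla f_i(X)\|_2\le L_i$.
\end{assumption}

\begin{rem}
MYF record the bound on the subgradients in their Remark~3, as a consequence of
convexity. It does follow when $f_i$ is finite and convex near $\mathcal B$. We
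list it as a hypothesis because the theorem fails without it (see the Appendix).
\end{rem}

Under Assumption~\ref{ass:sum}, $f$ is Lipschitz and has a minimizer $X^*$. Let
$f^*\triangleq f(X^*)$, $L\triangleq\sum_iL_i$ and
$f_T^{\min}\triangleq\min_{0\le t\le T}f(X_t)$. We account for the drift within
a cycle as in Nedi\'c and Bertsekas (2001).

\begin{theorem}[Asymptotic convergence]\label{thm:sum}
Under Assumption~\ref{ass:sum}, run Algorithm~\ref{alg:sum} with positive
stepsizes such that $\sum_{t<T}\eta_t^2/\sum_{t<T}\eta_t\to0$. Then
$f_T^{\min}\to f^*$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:taylor} and the Cauchy--Schwarz inequality for a positive
semidefinite form, $|\nabla^2\Lambda(Y)[K,H]|\le\|K\|\|H\|$. Integrating along
a segment gives $\ip K{P(Y)-P(Y')}\le\|K\|\|Y-Y'\|$. Suppose that
$X_t=P(Y_t)$, which holds for all $t\ge1$. Then
\[
f_i(X_t)-f_i(U_{i-1,t})\le\ip{\tilde\nabla f_i(X_t)}{P(Y_t)-P(Y_{i-1,t})}
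\le\eta_tL_i\sum_{j<i}L_j.
\]
Let $\Delta_t\triangleq\Lambda(Y_t)-\ip{Y_t}{X^*}$, which is nonnegative by
\eqref{eq:max}. Applying \eqref{eq:taylor} and the subgradient inequality to
each inner step, and then the preceding bound, we get
\begin{equation}\label{eq:cycle}
\Delta_{t+1}-\Delta_t
\le\sum_{i=1}^m\Big(\eta_t\big(f_i(X^*)-f_i(U_{i-1,t})\big)+\tfrac12\eta_t^2L_i^2\Big)
\le\eta_t\big(f^*-f(X_t)\big)+\tfrac12\eta_t^2L^2.
\end{equation}
Hence $(f_T^{\min}-f^*)\sum_{t=1}^T\eta_t\le\Delta_1+\frac12L^2\sum_{t=1}^T\eta_t^2$.
Since $\sum_{t<T}\eta_t^2\ge\eta_0^2$, the stepsize condition forces
$\sum_t\eta_t=\infty$, and the claim follows.
\end{proof}

The rate requires $X_0=P(Y_0)$. MYF use this implicitly through their
relation~(21), and the Appendix shows that it cannot be dropped.

\begin{lemma}[Rate of convergence]\label{lem:rate}
Let Assumption~\ref{ass:sum} hold, let $X_0=P(Y_0)$ and $\eta_t\equiv\eta>0$,
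and put $D\triangleq\tr(X^*\log X^*-X^*\log X_0)$. Then, for $T\ge1$,
\[
f^{\min}_{T-1}-f^*\le\frac D{\eta T}+\frac{\eta L^2}2.
\]
\end{lemma}
\begin{proof}
Since $\log X_0=Y_0-\Lambda(Y_0)I$, we have $\Delta_0=-\tr(X^*\log X_0)$. For
positive definite $X\in\mathcal B$, the lower bound in \eqref{eq:taylor} at the
point $\log X$ gives $\Lambda(Y_T)-\ip{Y_T}X\ge-\tr(X\log X)$. Letting
$X\to X^*$ yields $\Delta_0-\Delta_T\le D$. Now sum \eqref{eq:cycle} over
$0\le t<T$.
\end{proof}

For the stepsize $\eta=L^{-1}\sqrt{D/((n+1)T)}$ of MYF, the bound is at most
$2L\sqrt{D(n+1)/T}$, which is their Lemma~5. The choice
$\eta=L^{-1}\sqrt{2D/T}$ improves it to $L\sqrt{2D/T}$.

\section{Stochastic non-cooperative Nash games}\label{sec:nash}
We turn to \eqref{eq:vi} and the averaging matrix stochastic mirror descent
method of MYF. Let
$\Phi_t=\diag(\Phi_{1,t},\dots,\Phi_{N,t})\triangleq\Phi(X_t,\xi_t)\in\mathbb S$
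be the sample of $F$ at the iterate $X_t$, and let
$\mathcal F_t\triangleq\sigma(X_0,\xi_0,\dots,\xi_{t-1})$.

\begin{assumption}\label{ass:vi}
There are constants $C_1,\dots,C_N>0$ such that:
\begin{itemize}
\item[(a)] $F$ is monotone on $\mathcal X$;
\item[(b)] $\EX[\|\Phi_{i,t}\|_2^2\mid\mathcal F_t]\le C_i^2$ for all $i$ and
all $t\ge0$;
\item[(c)] $\EX[\Phi_t\mid\mathcal F_t]=F(X_t)$ for all $t\ge0$.
\end{itemize}
\end{assumption}
MYF also assume that $F$ is continuous, which we do not need. Put
$C\triangleq\sum_iC_i$ and $V\triangleq\sum_iC_i^2\le C^2$.

\begin{alg}[A-M-SMD]\label{alg:vi}
Take any, possibly random, $X_0\in\mathcal X$, deterministic stepsizes
$\eta_t>0$, and $Y_0=0$. For $t=0,\dots,T-1$, set
\[
Y_{t+1}=Y_t-\eta_t\Phi_t,\qquad X_{t+1}=P(Y_{t+1}).
\]
Return $\overline X_T=\Gamma_T^{-1}\sum_{t=0}^T\eta_tX_t$, where
$\Gamma_T=\sum_{t=0}^T\eta_t$.
\end{alg}
MYF compute the same average from $\overline X_0=X_0$ and
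$\Gamma_{t+1}\overline X_{t+1}=\Gamma_t\overline X_t+\eta_{t+1}X_{t+1}$.

\subsection{Convergence and Rate Analysis}
\begin{defn}[$G$ function]
For $X\in\mathcal X$, let $G(X)\triangleq\sup_{Z\in\mathcal X}\ip{F(Z)}{X-Z}$.
\end{defn}
Taking $Z=X$ shows that $G\ge0$. The zeros of $G$ are, by definition, the weak
solutions of \eqref{eq:vi}. We first bound $G$ for general stepsizes.

\begin{lemma}[Error bound]\label{lem:err}
Under Assumption~\ref{ass:vi}, for all $T\ge0$ and $\theta>0$,
\[
\Gamma_T\,\EX G(\overline X_T)\le
\Big(\ell+2\eta_0C+\frac V2\sum_{t=1}^T\eta_t^2\Big)
+\Big(\frac\ell\theta+\frac{\theta V}2\sum_{t=0}^{T-1}\eta_t^2\Big).
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, $\|F_i(X_t)\|_2\le C_i$. The output does not depend on
$\Phi_T$, so we may take $\Phi_T=F(X_T)$, which satisfies (b) and (c), and put
$Y_{T+1}=Y_T-\eta_T\Phi_T$. Let $M_t\triangleq\sum_{s<t}\eta_s(\Phi_s-F(X_s))$,
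so that $Y_{T+1}+M_T=-\sum_{t=0}^T\eta_tF(X_t)$. Monotonicity and
\eqref{eq:max} give
\begin{equation}\label{eq:gap}
\Gamma_TG(\overline X_T)\le\sup_{Z\in\mathcal X}\sum_{t=0}^T\eta_t\ip{F(X_t)}{X_t-Z}
\le\sum_{t=0}^T\eta_t\ip{F(X_t)}{X_t}+\Lambda(Y_{T+1})+\frac{\Lambda(\theta M_T)}\theta.
\end{equation}
All terms on the right are integrable, by \eqref{eq:max} and (b).

We apply \eqref{eq:step} twice, conditionally on $\mathcal F_t$. Its first
inequality, with $Y=Y_t$, $H=-\eta_t\Phi_t$ and $P(Y_t)=X_t$, gives
\begin{equation}\label{eq:alg}
\eta_t\ip{F(X_t)}{X_t}+\EX[\Lambda(Y_{t+1})\mid\mathcal F_t]
\le\Lambda(Y_t)+\tfrac12V\eta_t^2\qquad(1\le t\le T).
\end{equation}
For $t=0$, the left side is at most $\ell+2\eta_0C$, by \eqref{eq:max} and (b).
Next take $Y=\theta(M_t-\eta_tF(X_t))$ and $H=\theta\eta_t\Phi_t$. Then
$Y+H=\theta M_{t+1}$ and $Y+\EX[H\mid\mathcal F_t]=\theta M_t$, so the two ends
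of \eqref{eq:step} give
\begin{equation}\label{eq:noise}
\EX[\Lambda(\theta M_{t+1})\mid\mathcal F_t]
\le\Lambda(\theta M_t)+\tfrac12\theta^2V\eta_t^2\qquad(0\le t<T).
\end{equation}
Take expectations, telescope \eqref{eq:alg} and \eqref{eq:noise} using
$\Lambda(\theta M_0)=\ell$, and substitute into \eqref{eq:gap}.
\end{proof}

The main theorem now follows by arithmetic.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:vi} hold and fix $T\ge1$. Run Algorithm~\ref{alg:vi}
from any $X_0\in\mathcal X$ with
\[
\eta_t\equiv\eta=\frac1{\sum_{i=1}^NC_i}\sqrt{\frac{\sum_{i=1}^N\log(n_i+1)}T}.
\]
Then
\[
\EX G(\overline X_T)\le3\Big(\sum_{i=1}^NC_i\Big)\sqrt{\frac{\sum_{i=1}^N\log(n_i+1)}T}.
\]
\end{theorem}
\begin{proof}
Let $d\triangleq\sum_i\log(n_i+1)$ and $a\triangleq\eta C$, so that $Ta^2=d$.
For $x\ge2$,
\[
22\log x-21\log(x-1)\ge\log x+\frac{21}x\ge1+\log21>4,
\]
because the second expression is smallest at $x=21$, and $e^3<21$. Summing over
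$x=n_i+1$ gives $21\ell+4\le22d$. Lemma~\ref{lem:err} with $\theta=4/3$,
together with $V\le C^2$ and $2a\le\frac13+3a^2$, yields
\[
(T+1)\eta\,\EX G(\overline X_T)\le\frac74\ell+\frac76d+2a
\le\frac{21\ell+4+14d}{12}+3a^2\le3d+3a^2=3(T+1)a^2.
\]
Therefore $\EX G(\overline X_T)\le3a^2/\eta=3C\sqrt{d/T}$.
\end{proof}

\begin{rem}
The proof of Lemma~9 in MYF starts from $X_0=P(0)$ and averages
$X_0,\dots,X_{T-1}$. In that setting \eqref{eq:alg} also holds for $t=0$, so
$2\eta_0C$ can be replaced by $V\eta_0^2/2$ in Lemma~\ref{lem:err}. Hence
\[
\Gamma_{T-1}\,\EX G(\overline X_{T-1})\le\frac74\ell+\frac76V\sum_{t<T}\eta_t^2.
\]
This implies their bound, in which both coefficients are $2$. For the stepsize
of Theorem~\ref{thm:main}, it gives the constant $35/12$ at once.
\end{rem}

\begin{rem}[Almost sure convergence]
Run the method indefinitely with $\sum_t\eta_t=\infty$ and
$\sum_t\eta_t^2<\infty$, leaving every sample unchanged. Let
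$\Psi_t\triangleq\sum_{s<t}\eta_s\ip{F(X_s)}{X_s}+\Lambda(Y_t)+\Lambda(M_t)$.
As in \eqref{eq:gap}, $0\le\Gamma_tG(\overline X_t)\le\Psi_{t+1}$. By
\eqref{eq:alg} and \eqref{eq:noise} with $\theta=1$, the sequence
$\Psi_t+V\sum_{s\ge t}\eta_s^2$, $t\ge1$, is a nonnegative supermartingale, so
it is almost surely bounded. Thus $G(\overline X_t)\to0$ almost surely. Since
$G$ is lower semicontinuous, every limit point of $\overline X_t$ is then a weak
solution.
\end{rem}

\section{Concluding Remarks}\label{sec:end}
Both convergence theorems of MYF follow from the two-sided inequality
\eqref{eq:taylor}. For the CSVI, its upper half bounds the algorithm term, and
its two halves together bound the noise term by the assumed second moment of
the samples. The only noncommutative computation is the Hessian formula in
Lemma~\ref{lem:taylor}. Writing $|[H]_{uv}|^2$ there extends all the results to
Hermitian matrices.

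\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
Carmon, Y., J.~C. Duchi, A. Sidford, K. Tian. 2019. A rank-1 sketch for matrix
multiplicative weights. arXiv:1903.02675.

D\"umbgen, L., S.~A. van de Geer, M.~C. Veraar, J.~A. Wellner. 2010.
Nemirovski's inequalities revisited. \emph{American Mathematical Monthly}
\textbf{117} 138--160.

Juditsky, A., A. Nemirovski, C. Tauvel. 2011. Solving variational inequalities
with stochastic mirror-prox algorithm. \emph{Stochastic Systems} \textbf{1}
17--58.

Majlesinasab, N., F. Yousefian, M.~J. Feizollahi. 2019. First-order methods with
convergence rates for multi-agent systems on semidefinite matrix spaces.
arXiv:1902.05900.

Nedi\'c, A., D.~P. Bertsekas. 2001. Incremental subgradient methods for
nondifferentiable optimization. \emph{SIAM Journal on Optimization} \textbf{12}
109--138.

Nemirovski, A., A. Juditsky, G. Lan, A. Shapiro. 2009. Robust stochastic
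approximation approach to stochastic programming. \emph{SIAM Journal on
Optimization} \textbf{19} 1574--1609.

Nesterov, Yu. 2007. Smoothing technique and its applications in semidefinite
optimization. \emph{Mathematical Programming} \textbf{110} 245--259.

Nesterov, Yu. 2009. Primal-dual subgradient methods for convex problems.
\emph{Mathematical Programming} \textbf{120} 221--259.

Tsuda, K., G. R\"atsch, M.~K. Warmuth. 2005. Matrix exponentiated gradient
updates for on-line learning and Bregman projection. \emph{Journal of Machine
Learning Research} \textbf{6} 995--1018.

Xiao, Z., U.~V. Shanbhag, Y. Xie. 2026. Stochastic linesearch methods for
stochastic variational inequality problems: Parameter-free schemes and
non-monotone variants. arXiv:2610.41065.
\par\endgroup

\section{Appendix}
We show that the two hypotheses made explicit in Section~\ref{sec:coop} cannot
be dropped. Neither concerns Theorem~\ref{thm:main}. Let $n=2$ and $m=1$.

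\medskip
\emph{Bounded subgradients in Theorem~\ref{thm:sum}:}
The function $f(X)=-2\sqrt{[X]_{11}[X]_{22}}$ is convex on $\mathcal B$, with
$f^*=-1$. Take $Y_0=\diag(10,0)$, $X_0=P(Y_0)$ and $\eta_t=1/(t+1)$. The
iterates are diagonal, and $y_t=[Y_t]_{11}-[Y_t]_{22}$ satisfies
$y_{t+1}=y_t-2\eta_t\sinh(y_t/2)$. Since $2\sinh(y/2)\ge y^2$ for $y\ge10$, the
bound $|y_t|\ge10(t+1)$ implies $|y_{t+1}|\ge9|y_t|$, and so holds for all $t$
by induction. Hence $f(X_t)=-1/\cosh(y_t/2)\ge-1/\cosh5>f^*$ for all $t$.

\medskip
\emph{The condition $X_0=P(Y_0)$ in Lemma~\ref{lem:rate}:}
Let $f(X)=[X]_{11}$, $X_0=I/2$ and $Y_0=\diag(\eta T,0)$. Then $L=1$, $D=\log2$
and $f^{\min}_{T-1}-f^*=1/2$. For $\eta$ of order $1/\sqrt T$ and large $T$,
this exceeds the bound of the lemma.
\end{document}
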